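\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\opt}{\mathsf{opt}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\door}{\mathrm{door}}
\newcommand{\name}{\mathrm{name}}
\newcommand{\Cel}{\mathcal{C}}

\title{The Price of Anarchy of Connected Equilibria in Celebrity Games is
$n/(\log n)^{\Theta(1)}$ for Every Fixed Critical Distance $\beta\geq 7$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a celebrity game each of $n$ weighted players pays $\alpha$ for every link
she buys, and pays the weight of every player farther from her than a critical
distance $\beta$. \`Alvarez, Blesa, Duch, Messegu\'e and Serna bounded the
Price of Anarchy (PoA) of connected equilibria by $O(n/\beta)$. They matched
this bound for $\beta=2$ and asked about larger constant $\beta$. We show that
for $\beta\geq4$ the PoA of connected equilibria is $O(n/(\log n)^{1/4})$, so
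the linear bound is not tight for any fixed $\beta\geq4$. For $\beta\geq7$ we
construct games with at most $n$ players, all of whose equilibria are
connected, with PoA at least $n/(\beta\log n)^{O(\log\beta)}$. Hence, for every
fixed $\beta\geq7$, the worst-case PoA of connected equilibria is
$n/(\log n)^{\Theta(1)}$.
\end{abstract}

\section{Introduction}

Network creation games measure how much is lost when a network is built by its
own selfish nodes. In the Sum game of Fabrikant et al.~\cite{FLMPS} a player
pays for her links and for the sum of her distances to the others. In the Max
game of Demaine et al.~\cite{DHMZ} the largest distance replaces the sum. Two
recent preprints show that the Price of Anarchy (PoA) is not constant in either
game~\cite{Sch,Sum}.

Other models replace the distance cost by a threshold $\beta$. In the MaxBD game
of Bil\`o, Gual\`a and Proietti~\cite{BGP} each player must keep everybody
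within distance $\beta$. They proved that its PoA is
$O(n^{1/(\lfloor\log_3\beta\rfloor+1)})$ for $\beta\geq3$. The \emph{celebrity
games} of \`Alvarez, Blesa, Duch, Messegu\'e and Serna~\cite{ABDMS} soften this
constraint: a player may leave another one beyond distance $\beta$ by paying
that player's weight. When all weights exceed the link cost $\alpha$, the
equilibria are those of MaxBD.

The main theorem of~\cite{ABDMS} bounds the PoA of connected equilibria by
$O(\min\{n/\beta,W/\alpha\})$, where $W$ is the total weight. It comes with an
$\Omega(n)$ example for $\beta=2$, and the gap for larger $\beta$, especially
for constant $\beta$, is posed as an open problem. De la Haye, Lenzner, Schmand
and Schr\"oder~\cite{HLSS} later studied equal weights with $\beta=2$. They
also pointed out that the example of~\cite{ABDMS} depends on how ties are
broken. To our knowledge, for arbitrary weights and $\beta\geq3$ the bound
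$O(n/\beta)$ has been neither improved nor nearly matched.

Let $P(n,\beta)$ be the supremum of the ratio between the cost of a connected
Nash equilibrium and the optimum, over all celebrity games with at most $n$
players and critical distance $\beta$. We prove the following, with absolute
implied constants.
\begin{itemize}
\item For $\beta\geq4$, $P(n,\beta)=O(n/(\log n)^{1/4})$. This improves
$O(n/\beta)$ whenever $4\leq\beta=o((\log n)^{1/4})$.
\item For $7\leq\beta<n$, $P(n,\beta)\geq n/(\beta\log n)^{O(\log\beta)}$. This
is $n^{1-o(1)}$ as long as $\beta=2^{o(\sqrt{\log n})}$. The equilibria we
construct are strict, so tie-breaking plays no role.
\end{itemize}
For fixed $\beta\geq7$ this answers the question of~\cite{ABDMS} up to the
exponent of the logarithm. It also shows that the polynomial savings known for
MaxBD disappear once weights are arbitrary.

Some ingredients come from earlier work. Lemma~\ref{lem:forest} is a weighted
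form of the spanning forest argument of~\cite{BGP}. Comparing the deviations of
two distant players, as in Lemma~\ref{lem:buy}, is how the diameter is bounded
in~\cite{ABDMS,HLSS}. A dense set of links, each just worth its price, is the
idea of the example for $\beta=2$ in~\cite{ABDMS}. Complete bipartite graphs
minus a matching, which we use to join clusters, appear in the greedy
equilibria of~\cite{HLSS}.

Section~\ref{sec:model} fixes the notation and Section~\ref{sec:upper} proves
the upper bound. Section~\ref{sec:family} builds the networks for the lower
bound, and Section~\ref{sec:lower} shows that they are equilibria.
Section~\ref{sec:conclusions} lists what remains open.

\section{The Model}\label{sec:model}

\begin{definition}[\cite{ABDMS}]
A \emph{celebrity game} $\langle V,(w_u)_{u\in V},\alpha,\beta\rangle$ consists
of $n$ players with weights $w_u>0$, a link cost $\alpha>0$ and an integer
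$1\leq\beta<n$. Player $u$ chooses a set $S_u\subseteq V\setminus\{u\}$ and
\emph{buys} a link to each of its elements. The links form an undirected graph
$G$ with distance $d$. The cost of $u$ is
$\alpha|S_u|+\sum_{v:\,d(u,v)>\beta}w_v$, and the \emph{social cost} $C(S)$ is
the sum of these costs.
\end{definition}

A profile $S$ is a \emph{Nash equilibrium} (NE) if no player can lower her cost
by changing her strategy. It is \emph{strict} if every change raises her cost.
The PoA is the largest social cost of a NE divided by the minimum social cost
$\opt$. A \emph{celebrity} is a player of weight greater than $\alpha$. We use
the following facts from~\cite{ABDMS}, valid for $\beta\geq2$. Every NE graph is
connected or has no links, and it is connected if there is a celebrity. A game
with a connected NE has $\opt=\alpha(n-1)$.

The graph without links must be excluded from every sublinear bound, including
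$O(n/\beta)$. Indeed, if all weights equal $\alpha$, it is a NE of cost
$n\cdot\opt$ for every $\beta\geq2$.

By scaling we assume $\alpha=1$. We write $w(X)$ for the weight of a set $X$,
$N(u)$ and $N[u]$ for the open and closed neighborhoods of $u$, and $\In(u)$
for the set of players who buy a link to $u$. The bracket $[\,\cdot\,]$ is an
indicator, and $\log$ is to base 2. Put
\[
B(v)=\{z\mid d(v,z)\leq\beta-1\},\qquad R(u)=\{z\mid d(u,z)\leq\beta\},
\]
and $B(T)=\bigcup_{v\in T}B(v)$. We call $B(v)$ the \emph{ball} of $v$, and say
that $u$ \emph{sees} the vertices of $R(u)$. In a connected graph
$R(u)=B(N(u))$. After switching to a strategy $T$, player $u$ sees exactly
herself and the vertices within distance $\beta-1$ of $T\cup\In(u)$ in $G-u$.

\section{A sublinear upper bound on the price of anarchy}\label{sec:upper}

In this section $\beta\geq4$ and $S$ is a connected NE. Nobody gains by adding a
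link, so
\begin{equation}\label{eq:add}
w(B(v)\setminus R(u))\leq1\qquad\text{for all }u,v\in V.
\end{equation}
For each $u$, fix a shortest path from $u$ to every other vertex of $R(u)$. Let
$P_u(v)\subseteq B(v)$ be the set of vertices whose path starts with the link
$uv$. For fixed $u$ these sets are disjoint. If $u$ drops some links, she can
lose sight only of the corresponding sets.

\begin{lemma}\label{lem:forest}
For every $T\subseteq V$, $C(S)\leq n\,(|T|+w(V\setminus B(T))+1)$.
\end{lemma}
\begin{proof}
Take a shortest-path forest rooted at $T$ and spanning $B(T)$. Any player $u$
sees $B(T)$ if she keeps only her links in the forest and buys links to
$T\setminus\{u\}$. Add up the costs of these deviations.\qed
\end{proof}

\begin{lemma}\label{lem:price}
If $u\notin B(x)$, then
$\sum_{v\in S_u}\bigl(1-w(P_u(v)\setminus R(x))\bigr)\leq|N(x)|$, and all the
terms are nonnegative.
\end{lemma}
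\begin{proof}
The terms are nonnegative by~\eqref{eq:add}. No path of length at most $\beta$
from $x$ has $u$ as an inner vertex. So if $u$ switches to $N(x)$ she sees
$R(x)$, and her cost changes by at most
$|N(x)|-|S_u|+\sum_{v\in S_u}w(P_u(v)\setminus R(x))$.\qed
\end{proof}

Let $n$ be larger than a suitable absolute constant, and set
\[
s=\bigl\lfloor(\tfrac1{300}\log n)^{1/4}\bigr\rfloor,\qquad D=30s^3,\qquad
M=5sD,\qquad \delta=\frac{10s^2}{D}=\frac1{3s}.
\]
Then $2^M\leq\sqrt n$. We assume that
\begin{equation}\label{eq:expensive}
C(S)\geq n\,(16n/s+1)
\end{equation}
and work towards a contradiction. The plan is to find many players with small
disjoint balls. We show that almost none of them buys a link, then that almost
all of them have large weight, and finally that a link bought towards one of
them can be replaced at a profit.

By Lemma~\ref{lem:forest} with $T=N(x)$, every $x$ of degree at most $s/8$
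satisfies $w(V\setminus R(x))\geq8n/s$. Also, for $f\colon V\to\mathbb
R_{\geq0}$, extended to sets by summation, \eqref{eq:add} gives
\begin{equation}\label{eq:average}
\sum_{y\notin R(x)}w_y\,f(B(y))=\sum_{v\in V}f(v)\,w(B(v)\setminus R(x))\leq f(V).
\end{equation}
A maximal set $T$ of vertices with disjoint closed neighborhoods has $B(T)=V$.
Thus $|T|\geq16n/s$, and some vertex has degree below $s/16$.
Applying~\eqref{eq:average} to that vertex with $f=1$ gives a vertex $x$ with
$|B(x)|\leq s/8$. We fix this $x$.

Call $u$ \emph{heavy} if $u\notin B(x)$ and $|S_u|\geq D$. Call $z$ \emph{light}
if $N[z]$ contains no heavy player. Let $L(y)$ be the union of the sets $N[z]$
over the light $z\in B(y)$. For each other $z\in B(y)$ pick a heavy player in
$N[z]$, and let $U(y)$ be the set of picked players. Then $|U(y)|\leq|B(y)|$,
and every vertex of $R(y)\setminus L(y)$ is within distance 2 of $U(y)$.

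\begin{lemma}\label{lem:packing}
There is a set $Y\subseteq V\setminus R(x)$ of at least $5n/s^2$ vertices with
disjoint balls such that $w_y\geq1/s$, $|B(y)|\leq s$ and $|L(y)|\leq M$ for
all $y\in Y$.
\end{lemma}
\begin{proof}
The players who are not heavy buy at most $nD+sn\leq2nD$ links in total. So the
function equal to $|N[z]|$ on light vertices $z$, and to 0 elsewhere, has sum at
most $5nD$. By~\eqref{eq:average}, the vertices of $V\setminus R(x)$ with
$|L(y)|>M$ weigh at most $n/s$. The same holds for those with $|B(y)|>s$, and
trivially for those with $w_y<1/s$. Weight at least $5n/s$ remains.
Repeatedly pick a remaining $y$ and discard all vertices whose balls meet
$B(y)$. By~\eqref{eq:add}, each step discards weight at most $s$.\qed
\end{proof}

Distinct vertices of $Y$ are at distance at least $2\beta-1$. The next lemma
says that getting close to a few heavy players is almost free.

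\begin{lemma}\label{lem:repair}
Let $E$ be a union of at most $2s$ balls, and $U$ a set of at most $2s$ heavy
players. There is a set $T$ that meets $S_u$ for every $u\in U$, contains no
$v$ with $B(v)\subseteq E$, and satisfies $w(B(T)\setminus E)\geq|T|-\delta$.
\end{lemma}
\begin{proof}
Treat the players $u\in U$ in turn. Let $E'$ be the union of $E$ and the balls
of the vertices already chosen. By~\eqref{eq:add}, $w(E'\setminus R(x))\leq4s$.
The sets $P_u(v)$ are disjoint, so Lemma~\ref{lem:price} gives
$\sum_{v\in S_u}(1-w(P_u(v)\setminus E'))\leq5s$. Choose $v\in S_u$ with
$w(B(v)\setminus E')\geq1-5s/D>0$. The deficits add up to at most $\delta$.\qed
\end{proof}

We use this set as follows. Let $y\neq y'$ be in $Y$, and let $p\in N[y]$ satisfy
$R(p)\subseteq E$. Suppose that $p$ drops a link incident with $y$ and buys
links to $T$. Then
\begin{equation}\label{eq:repair}
\text{$p$ sees every $z\in R(y')$ that is within distance 2 of $U$ in $G$.}
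\end{equation}
Indeed, $p$ has degree less than $s$ and is not heavy, so she gets within
distance 2 of each $u\in U$. Since $d(y,z)\geq\beta-1\geq3$, a path of length at
most 2 from $u$ to $z$ avoids $y$ and survives. The total length is at most
$4\leq\beta$.

\begin{lemma}\label{lem:buy}
At most $2^M$ vertices of $Y$ buy a link.
\end{lemma}
\begin{proof}
For each such $y$ pick $b_y\in S_y$. For a uniformly random $\Omega\subseteq V$,
the event $\Omega\cap L(y)=B(b_y)\cap L(y)$ has probability at least $2^{-M}$.
If the lemma fails, two of these events intersect. So there are $y\neq y'$ such
that $B(b_y)$ and $B(b_{y'})$ agree on $L(y)\cap L(y')$.

Apply Lemma~\ref{lem:repair} to $E=R(y)\cup R(y')$ and $U=U(y)\cup U(y')$. Let
$y$ replace $b_y$ by $b_{y'}$ and also buy links to $T$. She can lose only
vertices of $B(b_y)$, and she does not lose herself. Nor does she lose any
$z\in B(b_y)\cap R(y')$: if $z\in L(y)\cap L(y')$ then $z\in B(b_{y'})$, and
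otherwise \eqref{eq:repair} applies. She gains the disjoint sets
$B(b_{y'})\setminus R(y)$ and $B(T)\setminus E$. Hence
\[
0\leq\delta+w(B(b_y)\setminus R(y'))-w_y-w(B(b_{y'})\setminus R(y)).
\]
Adding the symmetric inequality gives $w_y+w_{y'}\leq2\delta<2/s$, contrary to
Lemma~\ref{lem:packing}.\qed
\end{proof}

\begin{lemma}\label{lem:weight}
There is $Y'\subseteq Y$ with $|Y'|\geq n/s^2$ such that $S_y=\emptyset$ and
$w_y\geq2/3$ for all $y\in Y'$.
\end{lemma}
\begin{proof}
Fix $y'\in Y$. Let $Y'$ consist of the other $y\in Y$ with $S_y=\emptyset$ and
$B(y)\cap L(y')=\emptyset$. This excludes at most $1+2^M+M$ vertices.

Take $y\in Y'$ and put $X=B(y)\setminus R(y')$, so that $w(X)\leq1$. The sets
$X_a=X\cap P_y(a)$, $a\in N(y)$, partition $X\setminus\{y\}$. Each such $a$ buys
her link to $y$. Let her replace it by links to the set $T$ of
Lemma~\ref{lem:repair}, for $E=R(a)$ and $U=U(y')$. She can lose only vertices
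of $B(y)\setminus P_y(a)$, and by~\eqref{eq:repair} none of those in $R(y')$.
Thus $1\leq\delta+w(X\setminus X_a)$. It follows that $w(X)\geq1-\delta$ and
that $w(X_a)\leq\delta$ for each of the at most $s-1$ neighbors $a$. So
$w_y\geq1-s\delta=2/3$.\qed
\end{proof}

Put $\eta_y=1-w_y$ for $y\in Y'$. These numbers may be arbitrarily small, so an
additive error $\delta$ is no longer acceptable. In the last step all errors
are proportional to $\eta_y$.

\begin{lemma}\label{lem:final}
Assumption~\eqref{eq:expensive} is false.
\end{lemma}
\begin{proof}
Order $Y'$ by nondecreasing $\eta_y$. A link is \emph{crossing} if it joins the
balls of two different vertices of $Y'$. Suppose that $u$ buys a crossing link
to $v\in B(y)$. We call $y$ its \emph{goal}, and call the link \emph{direct} if
$y\in P_u(v)$. The direct links of one buyer have distinct goals. A crossing
link that is not direct has $w(P_u(v)\setminus R(x))\leq\eta_y\leq1/3$
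by~\eqref{eq:add}. By Lemma~\ref{lem:price}, each $u\notin B(x)$ buys at most
$2s$ such links, so there are at most $3sn$ of them.

Let $q=\lceil n^{2/3}\rceil$. A crossing link is \emph{bad} if it is not direct,
or if it is one of the first $q$ direct links of its buyer in the order of
their goals. There are at most $n(q+3s)<\binom{|Y'|}2$ bad links. So we can
choose $y'$ preceding $y$ with no bad link between $B(y)$ and $B(y')$. Write
$\eta=\eta_y$.

Define $X$ and $X_a$ as in the previous proof, and choose $a\in N(y)$ maximizing
$w(X_a)$. We have $w(X\setminus\{y\})\leq\eta$ and $a\in X$. Therefore
\begin{equation}\label{eq:saving}
\eta>0\qquad\text{and}\qquad w(X\setminus X_a)\leq1-\eta/s.
\end{equation}

Each $z\in B(y)\cap R(y')$ is joined to $B(y')$ by a link that is not bad. Let
$u\in N[z]$ be its buyer. The first $q$ direct links of $u$ go to vertices
$v_1,\dots,v_q$, and their goals $y_1,\dots,y_q$ precede $y$. Put
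$P_l=P_u(v_l)$ and $p_l=1-w(P_l\setminus R(a))\geq0$. We claim that
\begin{equation}\label{eq:cheap}
\sum_{l=1}^q p_l\leq7s\eta\ln n.
\end{equation}

Let $A$ be the set of vertices seen by at least $q/2$ of the $y_l$. We cover $A$
greedily by balls $B(b_l)$ with $b_l\in N(y_l)$, using each index $l$ at most
once. While at most $q/4$ indices have been used, every vertex of $A$ lies in at
least $q/4$ of the at most $sq$ available balls. Hence one of them covers a
fraction $1/(4s)$ of what remains, and we finish with $t\leq5s\ln n$ balls.

Let $u$ replace her $q$ links by links to these $t$ vertices. Since
$u\notin B(y_l)$, she is not an inner vertex of a path of length at most
$\beta-1$ from $b_l$. So she sees $A$. She also sees the $t$ chosen goals, each
of which lies in $P_l\setminus A$ and weighs at least $1-\eta$. The deviation is
not profitable, so
\[
\sum_l\bigl(1-w(P_l\setminus A)\bigr)\leq t\eta.
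\]
Next, for $b\in N(a)$ we have $y\in B(b)\setminus R(y_l)$, so the rest of
$B(b)\setminus R(y_l)$ weighs at most $\eta$. Averaging over $l$ gives
$w(B(b)\setminus(A\cup\{y\}))\leq2\eta$. Therefore
$w(R(a)\setminus(A\cup\{y\}))\leq2s\eta$. The sets $P_l$ are disjoint and avoid
$y$, so $\sum_l p_l\leq t\eta+2s\eta$. This proves~\eqref{eq:cheap}.

Consequently at least $q/2$ indices satisfy both $p_l\leq28s\eta\ln n/q$ and
$|P_l|\leq4n/q$. Go through the at most $s$ vertices $z\in B(y)\cap R(y')$. For
each, choose such an index for its buyer $u$, with $P_l$ disjoint from the sets
chosen before. This is possible because those sets rule out at most
$4sn/q<q/2$ indices.

Let $a$ drop her link to $y$ and buy links to the chosen vertices $v_l$. She is
then within distance 3 of every $z$, so she loses only vertices of
$X\setminus X_a$. She gains the disjoint sets $P_l\setminus R(a)$.
By~\eqref{eq:saving}, her cost changes by at most
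$-\eta/s+28s^2\eta\ln n/q<0$, a contradiction.\qed
\end{proof}

Since $\opt=n-1$, we have proved our first bound.

\begin{theorem}\label{thm:upper}
In a celebrity game with $n$ players and $\beta\geq4$, every connected NE $S$
satisfies $C(S)/\opt=O(n/(\log n)^{1/4})$.
\end{theorem}

\section{A family of clustered networks}\label{sec:family}

From now on $\beta\geq7$, and only the notation of Section~\ref{sec:model} is
kept. The network has $k\geq3$ \emph{clusters} and a set $\Cel$ of $m$
celebrities shared by all of them. We assume that $m/\log\beta$ exceeds a large
absolute constant.

Each cluster contains \emph{targets} of total weight almost 2, which most
players of the other clusters do not see. This makes the network expensive.
Stability has two sources. A link to a target, or to one of the \emph{hubs}
that join the clusters, is worth slightly less than its price in target weight,
and a light \emph{witness} makes up the difference. Every other link is needed
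to see some celebrity. Most of the construction serves to make these other
links impossible to replace cheaply.

\subsubsection*{Terminals.}
Cluster $i$ has a set $Y_i$ of $40m$ targets and a set $H_i$ of $4m$ hubs. Put
$F_i=Y_i\cup H_i$, $F=\bigcup_iF_i$ and $Y=\bigcup_iY_i$. The \emph{terminals}
of cluster $i$ are the vertices of $\Cel\cup F_i$. The sets $F_i$ are copies of
one another.

There are $m$ \emph{stations}. Each has four hubs $z,a,\bar z,\bar a$ in every
cluster, in this cyclic order, and two \emph{opposite sides} $\{z,\bar z\}$ and
$\{a,\bar a\}$. The hubs $z$ are the \emph{witnesses}, and $A_i$ is the set of
hubs $a$ of cluster $i$. Each hub buys a \emph{cross link} to the copy of its
successor in every \emph{other} cluster.

We define a symmetric relation $\sim$ on distinct terminals. Related terminals
will be at distance $\beta-1$. Two celebrities are related independently with
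probability $1/2$. All other related pairs lie within a set $F_i$, and they are
the same for every $i$. To choose them, split $Y_i$ into 20 \emph{colors} of
size $2m$. A \emph{halving} divides $Y_i$ into two parts, each with $m$ targets
of every color.
\begin{itemize}
\item Fix a halving, and relate two targets if they are in the same half.
\item For each side take a uniformly random ordered halving. Relate the first
hub of the side to the first half, and the second hub to the second half.
\item For each pair of stations pick one of their four sides at random. Relate
it to each side of the other station by a random perfect matching.
\end{itemize}
For $t\in F$ let $Y(t)$ be the set of the $20m$ targets equal or related to $t$.

\begin{lemma}\label{lem:relation}
These choices can be made so that the following hold within $F_i$.
\begin{enumerate}
\item[(a)] If $t$ is a hub, then $Y(t)$ meets $Y(t')$ for every $t'$ except the
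other hub of its side.
\item[(b)] If $t\neq t'$, some witness $z$ satisfies $z\sim t$ and
$z\not\sim t'$, and shares no station with $t'$.
\item[(c)] Each hub $v$ is related to a witness $z$ such that no hub of the
station of $v$ is related to a hub of the side opposite to $z$.
\item[(d)] Let $u$ be a hub and $z$ the witness of another station. Then $u$ is
related to a hub opposite to $z$, or $z$ is related to a hub opposite to $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (d) holds whichever side was picked. A given pair violates (a) with
probability at most $\binom{2m}{m}^{-20}$. Each station containing neither $t$
nor $t'$ supplies a witness for (b) with probability at least $1/16$. Each
station not containing $v$ supplies one for (c) with probability at least
$1/8$. Different stations do so independently. A union bound over the $O(m^2)$
requirements ends the proof.\qed
\end{proof}

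We fix such a relation on $F$. The relation on $\Cel$ remains random.

\subsubsection*{Doors and relays.}
The \emph{symbols} of cluster $i$ are its terminals and one extra symbol
$\hat y$ for each $y\in Y_i$. A \emph{trace} is a map from these symbols to
$\{0,\dots,\beta-3\}$ with at most $\log\beta+3$ nonzero values.

Apart from cross links, a terminal is adjacent only to its \emph{doors}, and we
call it their \emph{host}. Every door $\nu$ has a set
$\name(\nu)\subseteq\Cel$.
\begin{itemize}
\item Each $t\in F_i$ has 21 doors. It buys links to 20 \emph{gates}, one for
each color, and its \emph{entrance} buys a link to $t$. For
$t'\in F_i\setminus\{t\}$, $\door(t,t')$ is the gate with the color of $t'$,
where hubs have the first color. For $c\in\Cel$, $\door(t,c)$ is a uniformly
random one of the 21 doors. We put $\name(\nu)=\{c\mid\door(t,c)=\nu\}$.
\item In cluster $i$, each $c\in\Cel$ has a separate door $\door(c,t')$ for every
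other terminal $t'$, and may have a door $\door(c,\pi)$ for every trace $\pi$.
These doors buy their links to $c$.
\item For a door $\nu$ and a trace $\pi$ there may be a \emph{relay}
$\rho(\nu,\pi)$, which buys a link to $\nu$.
\end{itemize}
The names of relays and of doors of celebrities are uniformly random subsets of
$\Cel$. All these random choices are independent. The \emph{parent} of a door is
its host, and the parent of $\rho(\nu,\pi)$ is $\nu$.

Every vertex $v$ gets a \emph{level} $\ell(v,\sigma)$ on each symbol $\sigma$.
Roughly, $\beta-\ell(v,\sigma)$ will be a lower bound on the distance from $v$
to $\sigma$. For distinct terminals $t,t'$ of cluster $i$, and a door $\nu$ of
$t$ in that cluster, put
\[
\ell(t,t)=\beta,\quad \ell(t,t')=[t\sim t'],\quad
\ell(\nu,t')=\begin{cases}1+[t\sim t']&\text{if }\nu=\door(t,t'),\\
[t'\in\name(\nu)\cup A_i]&\text{otherwise.}\end{cases}
\]
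A door has level $\beta-1$ on its \emph{home} symbol. This is its host, except
that the entrance of a target $y$ has home $\hat y$. Terminals other than $y$,
and their doors, have the same level on $\hat y$ as on $y$. For a relay
$\rho=\rho(\nu,\pi)$ put
\[
\ell(\rho,\sigma)=\max\{\ell(\nu,\sigma)-1,\ \pi(\sigma)-2,\
[\sigma\in\name(\rho)\cup A_i]\}.
\]
All unspecified levels are 0. In particular, a vertex of a cluster has level 0
on every symbol that does not belong to that cluster.

\subsubsection*{Blocks and gadgets.}
Let $Q$ be the incidence graph of the projective plane over $\mathbb F_{23}$. It
is 24-regular and vertex-transitive, and has girth 6. Orient it so that all
in-degrees and out-degrees are 12. Fix a vertex $o$ and, for each vertex $x$, an
automorphism $\phi_x$ of the undirected graph with $\phi_x(x)=o$.

A \emph{block} is a set of vertices, its \emph{members}, indexed by the
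\emph{positions} in $Q^5$. Members buy no links. The member at $(o,\dots,o)$ is
the \emph{base}. A \emph{line} in direction $j$ is obtained by varying only the
$j$-th coordinate. Two of its members are \emph{$Q$-neighbors} if these
coordinates are adjacent in $Q$. The \emph{entry line} is the line in direction
5 through the base.

Within a cluster, a block is identified by its \emph{label}. The label consists
of a trace, a \emph{clock} in $\mathbb Z_3$, and a \emph{tag}. The tag is either
empty or a triple $(p,j,\nu)$. Here $p$ is a position, $j\in\{1,2,3,4\}$, and
the \emph{port} $\nu$ is a door, a relay, or absent.

A \emph{gadget} leads from a block $X$ to a block $X'$ whose clock is one larger
and whose tag is some $(p,j,\nu)$. It is a copy of $Q$, whose vertices are
called \emph{connectors}. Let $\lambda$ be the line of $X$ through $p$ in
direction $j$, and $\lambda'$ the entry line of $X'$. The connector in
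\emph{lane} $x\in Q$ buys 14 links: to its 12 out-neighbors, to the member of
$\lambda$ with $j$-th coordinate $x$, and to the member of $\lambda'$ with fifth
coordinate $\phi_{p_j}(x)$. The \emph{main} connector, in lane $p_j$, thus joins
position $p$ of $X$ to the base of $X'$. It also buys a link to the port, if
there is one. The members of $\lambda$ and $\lambda'$ and the port are the
\emph{attached} vertices. Two blocks are joined by at most one gadget.
Members and connectors are called \emph{core} vertices.

Each member $s$ has a \emph{background} $g(s,\sigma)\in\{0,1,2\}$. It is 2 on
$A_i$, 1 on the other hubs of its cluster, and 0 on the symbols $y$ and
$\hat y$. For celebrities it is random, as follows. Each $c\in\Cel$ gets a
uniform direction $j(c)\in\{1,2,3,4\}$, and is \emph{flagged} with probability
$1/2$. Group these directions into the pairs $\{1,2\}$ and $\{3,4\}$. A line is
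\emph{$c$-guarded} if its direction is in the pair not containing $j(c)$, or if
it is the entry line of a block whose tag direction is in the pair containing
$j(c)$. So exactly one of the two lines of each gadget is $c$-guarded.
Independently in each block, $g(\cdot,c)$ is uniform among the maps satisfying
these conditions.
\begin{enumerate}
\item[(G1)] It is constant on every line in direction $j(c)$.
\item[(G2)] On a $c$-guarded line, every member of value 0 has a $Q$-neighbor of
value 2. On the entry line the base is exempt if the tag has a port $\nu$ with
$c\in\name(\nu)$.
\item[(G3)] If $c$ is flagged, the base has value at most 1.
\end{enumerate}
The constant map 1 always qualifies.

A member $s$ of a block with trace $\pi$ has
$\ell(s,\sigma)=\max\{\pi(\sigma),g(s,\sigma)\}$. The level of a connector $v$
is the maximum of 0 and the numbers $\ell(s,\sigma)-d'(v,s)$. Here $s$ ranges
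over the attached vertices, and $d'$ is the distance along the links of the
gadget.

\subsubsection*{Tracks.}
A \emph{demand} $(s,t,h)$ asks for a walk of length $\beta-h$ from a vertex $s$
to a terminal $t$. In cluster $i$ the demands are these.
\begin{itemize}
\item A member $s$ demands every $t\in\Cel\cup H_i$, with $h=g(s,t)$.
\item A door $s$ demands every $t\in\Cel\cup H_i$ other than its host, with
$h=\ell(s,t)$. A gate does the same for $t\in Y_i$.
\item A relay $s$ demands every $t\in\Cel\cup H_i$, with
$h=[t\in\name(s)\cup A_i]$.
\end{itemize}
A demand of a door or relay is \emph{omitted} if $h=0$ and its parent has
positive level on $t$.

We serve a demand by a \emph{track}. Since $h\leq2\leq\beta-5$, there is
$r\geq1$ such that $e=\beta-1-h-2r$ is 2 or 3. For $1\leq q\leq r$ put
\[
\pi_q(\sigma)=\max\{\ell(s,\sigma)-2q,\ (h+2q)[\sigma=t]\}.
\]
The track ends at a door $\nu^*$ of $t$. If $s$ is a door with host $t_0$, then
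$\nu^*=\door(t,t_0)$. Otherwise $\nu^*$ is $\door(t,\pi_r)$ if $t$ is a
celebrity, and the first gate of $t$ if $t$ is a hub. The home of $\nu^*$ is
always $t$.

The track is a chain of $r+1$ gadgets, leading successively to blocks with
traces $\pi_1,\dots,\pi_r,\pi_r$. Their tags have the base position, direction
1 and no port, with the following exceptions.
\begin{itemize}
\item If $s$ is a member, the chain starts at its block. The first tag has the
position of $s$ and, if $t\in\Cel$, the direction $j(t)$.
\item If $s$ is a door or relay, the chain starts at the block with trace
$\pi_1$, clock 0 and empty tag. The first tag has port $s$.
\item The last tag has port $\nu^*$ if $e=2$, and port $\rho(\nu^*,\pi_r)$ if
$e=3$.
\end{itemize}
Through the main connectors we get a walk from $s$ to $t$ of length
$2r+e+1=\beta-h$, with no terminal other than $t$. Note that a connector
adjacent to a port is always adjacent to two bases.

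To build $G$, start with the terminals, the doors of $F$ and the doors
$\door(c,t')$. Serve all demands, including those of newly created vertices.
Blocks, gadgets, doors and relays are created when first needed, and reused
afterwards. The next lemma shows that only finitely many labels occur, so the
process ends. Let $S$ be the resulting profile.

\begin{lemma}\label{lem:levels}
All the maps $\pi_q$ are traces. On any symbol, the levels of the two ends of a
link differ by at most 1, with two exceptions: hub symbols on cross links, and
the symbols $y,\hat y$ on the link between a target $y$ and its entrance.
\end{lemma}
\begin{proof}
We have $\pi_r(t)=\beta-1-e$, because $\ell(s,t)\leq\beta-2$. For $\sigma\neq t$,
the value $\pi_r(\sigma)$ is the positive part of
$e+\ell(s,\sigma)+h-(\beta-1)$. Members have levels at most $\beta-3$. Relays
have levels at most $\beta-2$ and demands with $h\leq1$. Doors have levels at
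most 2 away from home. Hence
\begin{equation}\label{eq:residual}
\pi_r(\sigma)\leq e,
\end{equation}
unless $s$ is a door with home $\sigma$. In that case
$\pi_r(\sigma)=e+h\leq e+\ell(\nu^*,\sigma)$. In particular, a door or relay has
level above 2 on at most two symbols.

The values of $\pi_q$ are at most $\beta-3$. To count the nonzero ones, follow
the history of $\pi_q$ backwards through initial parts of tracks, until a door
or relay is reached. That vertex contributes at most two symbols. Let the parts,
latest first, have $q_1,q_2,\dots\geq1$ steps, and put
$\tau_a=q_1+\dots+q_a$. Part $a$ raises its terminal to at most
$\min\{2+2q_a,\beta-3\}$, and this value then drops by $2\tau_{a-1}$. It stays
positive only if $\tau_{a-1}<\beta/2$ and $\tau_a\geq2\tau_{a-1}$. At most
$1+\log\beta$ indices $a$ qualify, so $\pi_q$ is a trace.

For cross links and for links between a door and its host, the claim on levels
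follows from the definitions. For a relay and its parent it follows from
$\pi_r(\sigma)\leq3+\ell(\nu^*,\sigma)$. For the links of a gadget it suffices to
show that the levels of any two attached vertices differ by at most 2.
Backgrounds lie in $\{0,1,2\}$, so this holds whenever the two trace values and
the level of the port differ pairwise by at most 2.

For the last gadget of a track, this condition follows from the bounds on
$\pi_r$ above. For the other gadgets it follows from the formula for $\pi_q$ and
from $\ell(s,t)\geq h$, except when the gadget leaves the member $s$ and
$\sigma=t$. In that case the level is constant on $\lambda$, by (G1) if
$t\in\Cel$, and equals $\ell(s,t)\geq h$. On $\lambda'$ it equals
$\max\{\ell(s,t)-2,h+2\}$. These two values differ by at most 2.\qed
\end{proof}

\begin{lemma}\label{lem:sees}
Related terminals are within distance $\beta-1$. Every vertex sees all
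celebrities and all witnesses. Every $t\in F_i$ sees $Y_i\setminus\{t\}$ through
its gates.
\end{lemma}
\begin{proof}
The demands of the doors $\door(t,t')$ give the first and last claims. They also
show that every terminal of cluster $i$ sees $\Cel\cup H_i$. Members, doors and
relays of cluster $i$ see $\Cel\cup H_i$ by their demands, or through their
parent when the demand is omitted. A connector sees $H_i$ through its members.
It sees $c\in\Cel$ by (G2) on the $c$-guarded line of its gadget: its own member
has background at least 1, or the member of an adjacent lane has background 2,
or it is adjacent to a port with $c$ in its name.

It remains to consider witnesses of other clusters. A non-terminal of cluster
$i$ is within distance $\beta-1$ of all of $A_i$. A target is related to $a$ or
$\bar a$ in every station. One cross link completes the walk in both cases. A
hub is within distance 2 of the witnesses of its own station in other clusters.
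It sees those of other stations by Lemma~\ref{lem:relation}(d).\qed
\end{proof}

\begin{lemma}\label{lem:balls}
Let $v$ be a vertex, $c$ a celebrity, $y$ a target and $z$ a witness.
\begin{enumerate}
\item[(a)] If $c\in B(v)$, then $\ell(v,c)\geq1$. In particular $v\notin F$.
\item[(b)] If $y\in B(v)$, then $\ell(v,y)\geq1$ or $\ell(v,\hat y)\geq1$. If a
path of length at most $\beta-1$ from $v$ to $y$ avoids the entrance of $y$,
then $\ell(v,y)\geq1$.
\item[(c)] For $v\in F$, $B(v)\cap Y=Y(v)$. The ratio $|B(v)\cap Y|/(20m)$ is at
most $0.055$ for core vertices, and at most $0.11$ for all $v\notin F$.
\item[(d)] If $v\in F$ and $z\in B(v)$, then $v\sim z$ or $v$ is a hub of the
station of $z$.
\item[(e)] If $v$ is a non-terminal of cluster $i$ and $z\in B(v)$, then some
$t\in H_i$ is joined to $z$ by a path of at most $\ell(v,t)-1$ cross links.
\end{enumerate}
\end{lemma}
\begin{proof}
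Parts (a) and (b) follow from Lemma~\ref{lem:levels}, since
$\max\{\ell(\cdot,y),\ell(\cdot,\hat y)\}$ changes by at most 1 along every
link. The first claim of (c) follows from (b) and Lemma~\ref{lem:sees}. For the
second, count the targets allowed by (b). Traces, hosts and the indices of the
doors of celebrities account for $O(\log\beta)$ of them. In addition, a gate has
positive level on $2m$ targets, and level 2 on at most $m$. Only the latter give
positive level to an adjacent relay or connector. So the ratios are at most
$1/20$ and $1/10$ respectively, plus $O(\log\beta/m)$.

By Lemma~\ref{lem:levels}, a path without cross links from $v$ to a hub $t$ has
length at least $\beta-\ell(v,t)$. If $v\in F\setminus\{t\}$, this is at least
$\beta-1$, with equality only if $v\sim t$. Cutting a shortest path from $v$ to
$z$ at its hubs gives (d). It also gives (e), with $t$ the first hub on the
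path.\qed
\end{proof}

\section{Bounding the price of anarchy from below}\label{sec:lower}

Call a vertex \emph{potential} if its label is allowed by the construction,
whether or not it gets created. A potential connector is specified by two block
labels with consecutive clocks and a lane. There are $(\beta m)^{O(\log\beta)}$
traces. So one cluster together with $\Cel$ has at most
$\Lambda=(\beta m)^{O(\log\beta)}$ potential vertices. Given $n>\beta$, we take
\[
m=\lceil\kappa\log n\rceil,\qquad k=\lfloor n/\Lambda\rfloor,
\]
where $\kappa$ is a large absolute constant, and we assume for now that
$k\geq3$. All random data are drawn in advance, for all potential vertices.

Put $L_u=S_u\setminus F$ and $F_u=S_u\cap F$. A set $T\subseteq V\setminus F$
with $u\notin T$ \emph{suffices} for $u$ if, for every celebrity $c\neq u$, some
vertex of $T\cup\In(u)$ has positive level on $c$.

\begin{proposition}\label{prop:rigid}
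With positive probability the following hold for every $u$ and every $T$ with
$|T|\leq20$ that suffices for $u$.
\begin{enumerate}
\item[(a)] If $u$ is not a connector, then $L_u\subseteq T$.
\item[(b)] If $u$ is a connector adjacent to a port and $T$ has at most 15 core
vertices, then $T$ contains the port.
\item[(c)] If $u$ is a connector and $T$ has at most 14 core vertices, then
$L_u\subseteq T$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a potential pair $(u,T)$ for which a conclusion fails. Set aside the
celebrities that lie in $T\cup L_u$, and those that occur in the label of a
vertex of $T\cup\{u\}$ as a host, as an index, or with nonzero value in a trace.
This includes the labels of its blocks, port and parent. Only $O(\log\beta)$
celebrities are set aside. For any other celebrity $c$, the conditions for a
vertex of $T$ to have level 0 on $c$ are as follows.
\begin{itemize}
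\item A celebrity must be unrelated to $c$.
\item A door or relay must not have $c$ in its name.
\item A member must have background 0 on $c$.
\item For a connector, both adjacent members must have background at most 1.
\end{itemize}
We show that, with probability at least an absolute constant $p_0>0$, the random
data of $c$ give level 0 to all of $T\cup\In(u)$. We shall prescribe a bounded
number of choices, each with a bounded number of outcomes. So it is enough to
show that the prescriptions are compatible. The first two conditions can always
be met, since $T$ misses one of the 21 doors of each terminal in $F$.

Let each member in $T$ \emph{mark} itself, and let each connector in
$T\cup\In(u)$ mark its two members. If $c$ is flagged, mark all bases as well.
A vertex marks at most one member in each block. Consider the lines in direction
$j(c)$. Give the value 0 to those through members of $T$, the value 1 to the
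others through marked members, and the value 2 to the rest. This map satisfies
(G1), (G3) and the last two conditions. It violates (G2) only if there is an
\emph{obstruction}. This is a non-exempt \emph{center} on a $c$-guarded line,
together with its 24 $Q$-neighbors, such that each of these 25 points agrees
with a marked member outside coordinate $j(c)$. For the center, that member
belongs to $T$. An obstruction needs 25 distinct marked members in one block.

\smallskip\noindent\emph{Case 1: $u\in F$.}
Some gate $\nu$ of $u$ is not in $T$. Prescribe $\door(u,c)=\nu$. Then the
entrance of $u$ has level 0 on $c$, as do all hubs, and this accounts for
$\In(u)$. A block has at most 21 marked members, so there is no obstruction.

\smallskip\noindent\emph{Case 2: $u$ is a relay or a door of a celebrity.}
The parent of $u$ is not in $T$. Prescribe that $c$ is in the name of the
parent, or related to it if the parent is a celebrity. Prescribe also that $c$
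is flagged and that $c\notin\name(u)$. Then the demand of $u$ for $c$ is
omitted, so the traces of the gadgets leaving through the port $u$ vanish on
$c$.

Now consider tracks arriving through $u$. Their last trace is the one in the
label of $u$, unless $u=\door(c',t_0)$. In that case it is one of at most six
traces, determined by $h$ and by the home of the starting door, and it is
nonzero only on that home and on $c'$. So these traces also vanish on $c$, and
at most six relays buy links to $u$. Prescribe that $c$ is not in their names.
The remaining vertices of $\In(u)$ are connectors adjacent to two bases, and
they have level 0 by (G3). Again a block has at most 21 marked members. We need
to prescribe the background only in the blocks marked by $T$.

\smallskip\noindent\emph{Case 3: $u$ is a connector.}
Let $u$ be in lane $x$ of the gadget from $X$ to $X'$, with lines
$\lambda,\lambda'$ and tag direction $j$. The set $\In(u)$ consists of the 12
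connectors in the in-lanes of $x$. Prescribe that $c$ is not flagged.

Since $T$ has at most 15 core vertices, at least 10 points of any obstruction
are due to $\In(u)$. So the obstruction lies on $\lambda'$, or on a translate of
$\lambda$ in direction $j(c)$. At least 9 in-lanes of $x$ are adjacent to the
lane of its center. As $Q$ has no 4-cycle, the center is in lane $x$. Moreover,
the obstruction is in $X'$ if $j(c)$ and $j$ are in the same pair, and in $X$
otherwise.

Suppose that $u$ is adjacent to a port $\nu\notin T$. Prescribe
$c\in\name(\nu)$ and $j(c)=j$. The center would be the base of $X'$, which is
exempt. So there is no obstruction.

Otherwise (c) fails, so $T$ has at most 14 core vertices. We claim that some
value of $j(c)$ gives no obstruction. Suppose that all four give one. Then $T$
contains a member of $X$ and a member of $X'$ for the centers. In each of the two
blocks, the 12 out-lanes of $x$ need marks from 12 further vertices of $T$. Only
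12 core vertices remain, so each of them marks in both blocks. They are
therefore connectors of the unique gadget joining $X$ and $X'$, and they are the
out-neighbors of $u$. The only member of $X$ in $T$ agrees with the member
adjacent to $u$ outside coordinate $j(c)$. This holds for two values of $j(c)$,
so the two members coincide. The same is true in $X'$. Thus $L_u\subseteq T$, a
contradiction. We prescribe a value of $j(c)$ without obstruction.

\smallskip
All other players have $L_u=\emptyset$. The prescribed events are independent for
different celebrities $c$ that were not set aside. So the pair $(u,T)$ exists
and $T$ suffices for $u$ with probability at most $(1-p_0)^{m-O(\log\beta)}$.
There are at most $(n+1)^{21}$ pairs, and the union bound succeeds when $\kappa$
is large.\qed
\end{proof}

Fix an outcome with these properties. Put $\eta=n^{-3}$ and
$\varepsilon=(1-\eta)/(20m)$, so that $(k+1)\eta<\varepsilon<0.01$. Give weight
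$4n$ to the celebrities, $\varepsilon$ to the targets, $2\eta$ to the witnesses,
and $\eta/(2n)$ to all the other vertices. Then $w(Y(t))=1-\eta$ for $t\in F$,
and the vertices of the last kind weigh at most $\eta/2$ in total.

Only entrances and hubs have $F_u\neq\emptyset$. The next lemma shows what their
links to $F$ provide.

\begin{lemma}\label{lem:critical}
\begin{enumerate}
\item[(a)] Let $u$ be the entrance of $t$. In $G-u$, no target and no witness
related to $t$ is within distance $\beta-1$ of $\In(u)$.
\item[(b)] Let $u$ be a hub and $v\in F_u$. The balls of the other neighbors of
$u$ avoid $Y(v)$, and they all avoid some witness $z\sim v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\sigma$ be a witness related to $t$, or a symbol $y$ or $\hat y$ other
than the home of $u$. Then $\ell(u,\sigma)=0$, and $u$ has no demand for
$\sigma$. Tracks arriving through $u$ start at doors of celebrities, so their
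traces also vanish on $\sigma$. Backgrounds on $\sigma$ are at most 1. Hence all
of $\In(u)$ has level 0 on $\sigma$. Lemma~\ref{lem:balls}(b) now settles the
targets, its second part being used for $y=t$.

Let $z\sim t$ be a witness. On the hubs of its station $u$ has level at most 1,
so $\In(u)$ has level at most 2. No cross link joins two hubs of one cluster.
So Lemma~\ref{lem:balls}(e) shows that $z\notin B(\In(u))$.

(b) The other neighbors of $u$ are its doors, which lie in the cluster of $u$,
and hubs of the side of $v$. The claim on $Y(v)$ follows from
Lemma~\ref{lem:balls}(b,c). Take $z$ in the cluster of $v$ as in
Lemma~\ref{lem:relation}(c). None of those other hubs is related to $z$, so
their balls avoid $z$ by Lemma~\ref{lem:balls}(d). A door of $u$ has level at
most 1 on the side opposite to $z$, and at most 2 on the side of $z$. From the
cluster of $u$, these sides need one and two cross links respectively to reach
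$z$. Lemma~\ref{lem:balls}(e) ends the proof.\qed
\end{proof}

\begin{proposition}\label{prop:NE}
The profile $S$ is a strict NE.
\end{proposition}
\begin{proof}
Let $u$ switch to $T\neq S_u$, and let $\Delta$ be the change in her cost. By
Lemma~\ref{lem:sees}, her present cost is below $4n$, and she cannot gain any
celebrity or witness. By Lemma~\ref{lem:balls}(a), we may assume that
$T_1=T\setminus F$ suffices for $u$. Let $Y^0$ be the set of targets equal to $u$
or within distance $\beta-1$ of $\In(u)$ in $G-u$. Define $Y^1$ in the same way
from $\In(u)\cup L_u$. By Lemma~\ref{lem:critical}, the sets $Y(v)$, $v\in F_u$,
are disjoint from each other and from $Y^1$.

\smallskip\noindent\emph{Case 1: $L_u\not\subseteq T$.}
If $u\in F_i$, then $Y_i\setminus\{u\}\subseteq Y^1\setminus Y^0$ by
Lemmas~\ref{lem:sees} and~\ref{lem:balls}(b), and this set weighs more than
$1.9$. Every ball has target weight below 1, and $|F_u|\eta+\eta/2<0.01$. Hence
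\[
\Delta\geq\sum_{v\in T_1}\bigl(1-w(B(v)\cap Y)\bigr)-|L_u|+1.9\,[u\in F]-0.01.
\]
By Lemma~\ref{lem:balls}(c), each term of the sum is at least $0.89$, and at
least $0.945$ for a core vertex. We have $|L_u|=20$ if $u\in F$, and
$|L_u|\leq15$ otherwise. If $|T_1|\geq21$, the sum is at least $18.69$ and
$\Delta>0$.

Otherwise, by Proposition~\ref{prop:rigid}, $u$ is a connector and $T_1$ has at
least 15 core vertices. With 16 or more, the sum is at least $15.12$. With
exactly 15, it is at least $14.175$. If moreover $|L_u|=15$, then $T_1$ also
contains the port, and the sum is at least $15.065$. In each case $\Delta>0$.

\smallskip\noindent\emph{Case 2: $L_u\subseteq T$.}
Put $T'=T\setminus L_u$, so that $T'\neq F_u$. Let $\omega$ be the number of
witnesses that $u$ loses. Then
\[
\Delta\geq\sum_{v\in T'}\bigl(1-w((B(v)\cap Y)\setminus Y^1)\bigr)
-|F_u|\eta+2\eta\omega-\eta/2.
\]
A term of the sum equals $\eta$ if $v\in F$ and $Y(v)\cap Y^1=\emptyset$. Any
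other term is at least $\varepsilon$, which makes $\Delta>0$. So we may assume
that all terms equal $\eta$. It remains to prove that $|T'|+2\omega>|F_u|$. This
is clear if $F_u=\emptyset$.

Let $u$ be the entrance of $t$. The inequality is clear if $|T'|\geq2$.
Otherwise Lemmas~\ref{lem:relation}(b) and~\ref{lem:balls}(d) give a witness
$z\sim t$ outside $B(T')$. By Lemma~\ref{lem:critical}(a), it is lost.

Finally, let $u\in H_i$. Then $Y^1$ contains $Y_i$, and it contains $Y(\bar v)$
for every hub $\bar v\in\In(u)$. Lemma~\ref{lem:relation}(a) forces
$T'\subsetneq F_u$. By Lemma~\ref{lem:critical}(b), each dropped link loses a
witness in a different cluster. So $\omega\geq|F_u|-|T'|>0$, as required.\qed
\end{proof}

\begin{theorem}\label{thm:lower}
For $7\leq\beta<n$ there is a celebrity game with at most $n$ players and
critical distance $\beta$, all of whose equilibria are connected, with PoA at
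least $n/(\beta\log n)^{O(\log\beta)}$.
\end{theorem}
\begin{proof}
If $k<3$, the bound is at most 1 for a suitable implied constant, and any game
with a celebrity will do. Otherwise take the game above. It has celebrities, so
all its equilibria are connected and $\opt=|V|-1$. Consider a player who is
neither a hub nor a celebrity. Her neighbors are celebrities or vertices of her
own cluster. By Lemma~\ref{lem:balls}(b) she sees no target of another cluster,
so she pays at least $2(k-1)(1-\eta)\geq k$. At least half of the players are of
this kind. By Proposition~\ref{prop:NE}, the PoA is at least
$k/2\geq n/(4\Lambda)$.\qed
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the result in the
title.

\begin{corollary}
For every fixed $\beta\geq7$, $P(n,\beta)=n/(\log n)^{\Theta(1)}$.
\end{corollary}

\section{Conclusions and Open Problems}\label{sec:conclusions}

Connected equilibria of celebrity games can have a linear PoA when $\beta=2$,
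but not when $\beta\geq4$. For fixed $\beta\geq7$ the saving is only
polylogarithmic, whereas it is polynomial when all players are
celebrities~\cite{BGP}. Our examples use $O(\log n)$ celebrities and four
different weights.

Three questions remain. First, for fixed $\beta\geq7$ the exponent of the
logarithm lies between $1/4$ and $O(\log\beta)$, and we do not know whether it
grows with $\beta$. Second, our upper bound does not cover $\beta=3$, and our
construction does not cover $3\leq\beta\leq6$. Third, the lower bound becomes
trivial once $\log\beta$ exceeds a constant multiple of $\sqrt{\log n}$, and it
is open how close $O(n/\beta)$ is to the truth in that range.

\end{document}
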